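\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{example}{Example}
\newcommand{\qa}{q_{\mathrm{act}}}

\title{An Averaging Proof for Sizewise Least Cores of\\
Candidate-Disjoint Approval Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In an approval election with $k$ seats, the sizewise least-core value
$\Gamma(P)$ measures how far the support of every deviation can be held below
its Hare quota. Suppose that the ballots form nested chains on disjoint
blocks of candidates, with nonnegative real weights summing to one. Fang
determined $\Gamma(P)$ on this domain and proved the sharp bound
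\[
 \Gamma(P)\le-\frac{1}{k\min\{\qa,k+1\}},
\]
where $\qa\ge1$ is the number of blocks with positive support. We give one
short, self-contained proof of both results. It elects the $k$ candidates of
highest score and takes an average within the best $k+1$. No coalition costs,
component factorization, local optimization, or seat demands are needed. The
polynomial-time algorithm for rational weights and the extremal values follow
as corollaries. The equality case of the average also identifies all chain
profiles attaining the bound, and shows that none has $\qa>k+1$.
\end{abstract}

\section{Introduction}
A committee is in the core if no group of voters can spend its proportional
share of the seats on candidates that all its members strictly prefer. The
sizewise least core~\cite{berker2026} asks for a committee against which every
such attempt fails by the widest margin. Fang~\cite{fang2026} found this
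margin for candidate-disjoint approval chains and bounded it sharply in terms
of the number of chains with positive support. That proof factors the
objective of an arbitrary committee over blocks, solves each block for each
number of seats, and then reasons about seat allocations. We prove the same
value formula and the same bound directly from the definitions.

Think of each block as a party list of which every voter approves an initial
segment. Score the $\ell$th candidate on a list by the weight of its approvers
minus $\ell/k$. Scores fall along each list, so the best $k+1$ candidates form
initial segments of some number $r$ of lists. The last candidates of these
segments have total support at most $1$, and their positions add up to $k+1$.
Their scores therefore sum to at most $-1/k$, and the lowest is at most
$-1/(kr)$. This is where the constant in the bound comes from.

The same $r$ segments do the remaining work. First, the average shows that all
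scores outside the best $k$ are negative. A deviation from the best $k$
candidates thus loses on every list where it finds a supporter. Second, every
committee gives one of the $r$ lists fewer seats than the length of its
segment, which supplies the matching lower bound. These observations prove
Theorem~\ref{thm:main}. Third, the bound is attained only when the average is
tight. This yields a classification of the extremal profiles
(Theorem~\ref{thm:equality}) and decides an attainment question left open
in~\cite[Corollary~1]{fang2026}.

Our hypotheses are exactly those of~\cite{fang2026}. Weights may be irrational
or zero, ballots may be empty or repeated, candidates may be unapproved, and
blocks may be larger than $k$. Only the running-time claim needs rational
weights. Section~\ref{sec:related} records which ingredients come from earlier
work.

\section{Model and candidate scores}\label{sec:model}
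A profile $P$ consists of a set $C$ of $m$ candidates, a number of seats
$1\le k\le m$, and a finite set $N$ of voter types. Each type $i$ carries a
ballot $A_i\subseteq C$ and a real weight $p_i\ge0$. We write
$p(S)=\sum_{i\in S}p_i$ and assume $p(N)=1$. \emph{Committees} are the sets
$W\subseteq C$ with $|W|=k$, and \emph{deviations} are the sets $T\subseteq C$
with $1\le|T|\le k$. Type $i$ \emph{supports} $T$ against $W$ if
$|A_i\cap T|>|A_i\cap W|$. With $R_W(T)$ the set of supporters, put
\[
 g(W,T)=p(R_W(T))-\frac{|T|}{k},\qquad
 g(W)=\max_T g(W,T),\qquad
 \Gamma(P)=\min_W g(W).
\]
Thus $W$ is in the core exactly when $g(W)<0$. A deviation with no supporter
has $g(W,T)\le-1/k$, with equality for a one-element subset of $W$. Hence
\begin{equation}\label{eq:base}
 g(W)\ge-1/k\qquad\text{for every committee }W.
\end{equation}

We call $P$ a \emph{candidate-disjoint chain profile}, or just a \emph{chain
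profile}, if $C$ is partitioned into blocks so that each ballot lies in a
block and any two ballots in the same block are nested. Order each block by
listing its smallest ballot, then the new members of the next smallest, and so
on, with unapproved candidates last. Every ballot is now a prefix of its
block.

A block is \emph{active} if it contains a nonempty ballot of positive weight,
and $\qa$ is the number of active blocks. In~\cite{fang2026}, $\qa$ counts the
components of the graph joining positive-weight types to the candidates they
approve, with isolated vertices removed. The two counts agree: all nonempty
ballots in a block contain its first candidate, and no ballot meets two blocks.

For a candidate $c$, let $N_c$ be the set of types approving $c$, and let
$\ell(c)\ge1$ be the position of $c$ in its block. The \emph{score} of $c$ is
\[
 \sigma(c)=p(N_c)-\frac{\ell(c)}{k}.
\]
Along a block the sets $N_c$ can only shrink, so scores strictly decrease.
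Candidates in different blocks have disjoint sets $N_c$.

\section{Exact value and optimal bound}\label{sec:main}
Let $W^*$ consist of $k$ candidates of highest score, with ties broken
arbitrarily. Let $\theta$ be the highest score outside $W^*$, that is, the
$(k+1)$st highest score. Put $\theta=-\infty$ if $m=k$.

\begin{theorem}[Exact value and active-component bound]\label{thm:main}
Every chain profile satisfies
\begin{equation}\label{eq:value}
 \boxed{\Gamma(P)=g(W^*)=\max\{-1/k,\theta\}.}
\end{equation}
This value is $-1/k$ when $\qa=0$. When $\qa\ge1$,
\begin{equation}\label{eq:bound}
 \boxed{\Gamma(P)\le-\frac{1}{k\min\{\qa,k+1\}}.}
\end{equation}
\end{theorem}
\begin{proof}
If $m=k$, the only committee is $C$ and no deviation has a supporter, so
$\Gamma(P)=-1/k$ and all claims hold. Otherwise extend $W^*$ to a set $L$ of
$k+1$ candidates of highest score. Since scores strictly decrease along
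blocks, both $W^*$ and $L$ meet every block in a prefix. Let $E$ consist of
the last member of $L$ in each block that $L$ meets. Then
$\sum_{e\in E}\ell(e)=k+1$, and $\sigma(e)\ge\theta$ for all $e\in E$.

\smallskip\noindent\emph{Step 1: averaging.}
The sets $N_e$ with $e\in E$ are disjoint, so
\begin{equation}\label{eq:avg}
 |E|\,\theta\;\le\;\sum_{e\in E}\sigma(e)
 \;=\;\sum_{e\in E}p(N_e)-\frac{k+1}{k}\;\le\;-\frac1k.
\end{equation}
Thus $\theta\le-1/(k|E|)<0$. If $\theta>-1/k$, then every $e\in E$ has
$p(N_e)>0$ and lies in an active block, so $1\le|E|\le\min\{\qa,k+1\}$. Both
claims about $\qa$ therefore follow from~\eqref{eq:value}, which we now prove.

\smallskip\noindent\emph{Step 2: $W^*$ achieves the value.}
Let $T$ be a deviation with at least one supporter against $W^*$. Consider a
supporter $i$, with ballot in block $B$. As $A_i$ is a prefix not contained
in $W^*$, it contains the first candidate $f$ of $B\setminus W^*$ and the
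$\ell(f)-1$ elected candidates before $f$. Hence $i\in N_f$ and
$|T\cap B|\ge|T\cap A_i|\ge\ell(f)$. The candidates $f$ arising in this way
form a nonempty set $F\subseteq C\setminus W^*$ with at most one member in
each block. Since $\theta<0$,
\[
 g(W^*,T)\;\le\;\sum_{f\in F}\Bigl(p(N_f)-\frac{\ell(f)}k\Bigr)
 \;\le\;|F|\,\theta\;\le\;\theta.
\]
Deviations with no supporter give at most $-1/k$, so
$g(W^*)\le\max\{-1/k,\theta\}$.

\smallskip\noindent\emph{Step 3: no committee does better.}
Let $W$ be any committee. As $|W|<\sum_{e\in E}\ell(e)$, some $e\in E$ lies in
a block with fewer than $\ell(e)$ members of $W$. If $\ell(e)\le k$, the
prefix ending at $e$ is a deviation supported by all of $N_e$, so
$g(W)\ge\sigma(e)\ge\theta$. If $\ell(e)=k+1$, then
$\theta\le\sigma(e)\le-1/k$. In either case \eqref{eq:base} gives
$g(W)\ge\max\{-1/k,\theta\}$.
\end{proof}

\begin{example}[Three lists and three seats]
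Take $k=3$ and ballots $\{a_1\}$, $\{a_1,a_2,a_3\}$, $\{b_1,b_2\}$, $\{c_1\}$
with weights $1/12$, $6/12$, $4/12$, $1/12$. In decreasing order, the scores are
\[
 \begin{array}{c|rrrrrr}
  &a_1&b_1&a_2&c_1&b_2&a_3\\\hline
  12\sigma&3&0&-2&-3&-4&-6
 \end{array}
\]
So $W^*=\{a_1,a_2,b_1\}$, $E=\{a_2,b_1,c_1\}$, and $\Gamma(P)=\theta=-1/4$.
Against any committee, one of the deviations $\{a_1,a_2\}$, $\{b_1\}$,
$\{c_1\}$ comes within $1/4$ of its quota or exceeds it.
\end{example}

\section{Exact algorithm by selection}
The input lists the blocks, the ballots, and rational weights in binary. Put
$t=|N|+\sum_i|A_i|$.

\begin{corollary}[Computing an optimal committee]\label{cor:alg}
For chain profiles with rational weights, $\Gamma(P)$ and a committee attaining
it can be found in polynomial time. Once the blocks are ordered, $O(t+m)$
arithmetic operations and comparisons suffice.
\end{corollary}
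\begin{proof}
Sorting the ballots by size gives the block orders. One pass through the
ballots then gives every $p(N_c)$, and so every score. The element of any
prescribed rank among $m$ numbers can be found with $O(m)$
comparisons~\cite{blum1973}. This yields $\theta$, and one more pass yields
$W^*$. All weight sums and scores have absolute value at most $m$. They have
as a common denominator $k$ times the product of the input denominators, so
their bit lengths are polynomial.
\end{proof}

\section{Sharpness and equality profiles}
By \eqref{eq:base} and Theorem~\ref{thm:main}, every chain profile with
$\qa\le1$ has value $-1/k$. For larger $\qa$, the extremal profiles can be
read from~\eqref{eq:avg}.

\begin{theorem}[Equality in the bound]\label{thm:equality}
A chain profile with $\qa=q\ge2$ attains equality in \eqref{eq:bound} if and
only if there are candidates $e_1,\ldots,e_q$, one in each active block, with
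\begin{equation}\label{eq:equality}
 \sum_{j=1}^q\ell(e_j)=k+1
 \qquad\text{and}\qquad
 p(N_{e_j})=\frac{\ell(e_j)}{k}-\frac1{kq}\quad(1\le j\le q).
\end{equation}
In particular, \eqref{eq:bound} is strict whenever $\qa>k+1$.
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:equality} holds. Its first condition forces $q\le k+1$.
The prefixes ending at the $e_j$ contain $k+1$ candidates, each of score at
least $-1/(kq)$. Hence $\Gamma(P)\ge\theta\ge-1/(kq)$, and \eqref{eq:bound} is
an equality.

Conversely, let $r=\min\{q,k+1\}\ge2$ and suppose $\Gamma(P)=-1/(kr)$. Then
$\theta=-1/(kr)>-1/k$. By Step~1, the members of $E$ lie in active blocks and
$|E|\le r$. So $|E|\,\theta\ge-1/k$, and both inequalities in \eqref{eq:avg}
are tight. This means that $|E|=r$, that every $e\in E$ has score $\theta$,
and that $\sum_{e\in E}p(N_e)=1$. The last condition makes every
positive-weight type approve a member of $E$, so $E$ meets every active block.
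Thus $r=q$, and the members of $E$ satisfy~\eqref{eq:equality}.
\end{proof}

\begin{corollary}[Extremal values]\label{cor:extremal}
Fix $k,h\ge1$ and put $r=\min\{h,k+1\}$. Consider chain profiles with $k$
seats and arbitrary blocks, ballots, and weights.
\begin{enumerate}
\item[(a)] Among those with $m$ candidates and $\qa\le h$, the maximum of
$\Gamma$ is $-1/k$ for $m=k$ and $-1/(kr)$ for every $m\ge k+1$.
\item[(b)] Among those with $\qa=h$ and any number of candidates, the supremum
of $\Gamma$ is $-1/(kr)$. It is attained if and only if $h\le k+1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives the upper bounds. If $m=k$ or $h=1$, every
profile concerned has value $-1/k$. For $h\ge2$ and $m\ge k+1$ we use the
families of~\cite{fang2026}. Take $r$ disjoint ballots of positive sizes
$d_1,\ldots,d_r$ summing to $k+1$, and leave the other candidates unapproved.
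Give ballot $j$ the weight $d_j/k-1/(kr)$. These weights are positive with
total one, and Theorem~\ref{thm:equality} gives $\Gamma=-1/(kr)$. This proves
(a), and also (b) for $h\le k+1$.

For $h>k+1$, Theorem~\ref{thm:equality} excludes attainment. Take $h$ distinct
singleton ballots and $0<\delta<1$. Give $k+1$ of them weight
$(1-\delta)/(k+1)$ each, and divide $\delta$ equally among the rest. Then
$\Gamma\ge\theta\ge(1-\delta)/(k+1)-1/k$, which tends to $-1/(k(k+1))$ as
$\delta\to0$.
\end{proof}

\section{Largest remainders and related work}\label{sec:related}
The closest work is Fang's~\cite{fang2026}, which contains the only earlier
proof of Theorem~\ref{thm:main} known to us. The bound \eqref{eq:bound} is
Theorem~6 there, and polynomial-time computability is Theorem~5. The values in
Corollary~\ref{cor:extremal} are Theorems~7 and~8 and Corollary~1 of that
paper, which gives neither the necessity of \eqref{eq:equality} nor
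nonattainment. Formula \eqref{eq:value} and the greedy choice of committee are
its Proposition~1. Indeed, our scores are Fang's local table entries, except
that the tables discard unapproved candidates and positions beyond $k$. All of
these have score at most $-1/k$, so the two formulas agree.

Two elementary observations are also shared with that paper. A voter with $s$
elected favorites needs $s+1$ candidates from the same block in order to
improve, and the support of distinct blocks sums to at most one. Fang uses the
first to solve the local problems. The second is used once to bound the number
of nonnegative table entries, and again in a two-case contradiction about seat
demands at a prescribed threshold. Our simplification is to work with the best
$k+1$ candidates from the start. Inequality \eqref{eq:avg} replaces both counts
and produces the threshold. The same set $E$ gives a single-block deviation
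against every committee whenever $\theta>-1/k$. We therefore never optimize
within a block, evaluate an arbitrary committee exactly, or join local
deviations into a set that might exceed $k$ candidates.

For party-list ballots with long enough lists, electing the $k$ highest scores
is Hamilton's method of largest remainders~\cite{balinski1982}. Averaging over
$k+1$ candidates to find a weak one is familiar from the swap analysis of
Proportional Approval Voting; see~\cite{aziz2017}
and~\cite[Theorem~4.1]{becker2026}. The least-core objective and the
equal-singleton extremal profile come from Berker et al.~\cite{berker2026}.

Chain profiles have the candidate-interval property, under which
Pierczy\'nski and Skowron~\cite{pierczynski2022} proved that the core is
nonempty. Avramidis, de Berg, and
Schmidt-Kraepelin~\cite[Proposition~3]{avramidis2026} derive this by rounding
a fractional core committee. Becker, Greger, and Peters~\cite{becker2026} use a
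harmonic entropy objective to prove core existence for all approval elections,
even at the Droop quota. A Droop-stable committee has
$p(R_W(T))\le|T|/(k+1)$ for all $T$. Their theorem thus gives
$\Gamma(P)\le-1/(k(k+1))$ for every rationally weighted profile, which matches
\eqref{eq:bound} when $\qa\ge k+1$. These existence theorems do not evaluate
$\Gamma(P)$, and our proofs use none of them.

\section{Limitations}
The argument needs both parts of the chain hypothesis. Nesting makes every
ballot a prefix, and disjointness lets us add supports in Step~1 and sizes in
Step~2. We make no claim for branching or overlapping lists. Fang's
factorization and dynamic program also apply to disjoint blocks that are not
chains; we bypass these tools and do not reprove them in that generality. The
continuity, total-variation, and rooted-fork statements of~\cite{fang2026} have
short independent proofs there, to which we add nothing.

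\section{Conclusion}
On a candidate-disjoint chain profile, the $k$ candidates of highest score form
an optimal committee. The next score, truncated below at $-1/k$, is the
sizewise least-core value. One average gives its sign and the sharp
active-component bound, and the equality case of that average gives the
extremal profiles.

\appendix
\section{Comparison of proof dependencies}
Theorem~\ref{thm:main} uses only Section~\ref{sec:model}.
Theorem~\ref{thm:equality} uses Theorem~\ref{thm:main} and its first step, and
the corollaries follow from these two theorems. The one outside result is
linear-time selection, which is needed only for the operation count in
Corollary~\ref{cor:alg}. The table shows what becomes of each stage of the
earlier proof.

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Stage in~\cite{fang2026} & Present proof\\
\midrule
Coalition-cost identity (Theorem~1) & only the baseline \eqref{eq:base} remains\\
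Component factorization (Theorem~2) & one sum in Step~2; no reverse inequality\\
Reduction to seat allocations (Theorem~3) & not needed\\
Prefix dominance (Lemma~1) & not needed\\
Local tables and order statistic (Theorem~4, Proposition~1) & Steps~2 and~3\\
Sign count and demand count (Proposition~1, Theorem~6) & inequality \eqref{eq:avg}\\
\bottomrule
\end{tabular}
\end{center}

\begin{thebibliography}{8}
\footnotesize
\setlength{\itemsep}{0pt}
\bibitem{fang2026}
J.~Fang,
\emph{Exact Sizewise Least Cores for Candidate-Disjoint Approval Chains},
arXiv:2610.06871, 2026.
\bibitem{berker2026}
R.~E.~Berker, E.~Tewolde, V.~Conitzer, M.~Guo, M.~Heule, and L.~Xia,
\emph{On the Edge of Core (Non-)Emptiness: An Automated Reasoning Approach to
Approval-Based Multi-Winner Voting}, AAAI 40(20), 16673--16681, 2026;
arXiv:2512.16895.
\bibitem{blum1973}
M.~Blum, R.~W.~Floyd, V.~Pratt, R.~L.~Rivest, and R.~E.~Tarjan,
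\emph{Time Bounds for Selection},
Journal of Computer and System Sciences 7(4), 448--461, 1973.
\bibitem{balinski1982}
M.~L.~Balinski and H.~P.~Young,
\emph{Fair Representation: Meeting the Ideal of One Man, One Vote},
Yale University Press, 1982.
\bibitem{aziz2017}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh,
\emph{Justified Representation in Approval-Based Committee Voting},
Social Choice and Welfare 48(2), 461--485, 2017.
\bibitem{becker2026}
P.~Becker, M.~Greger, and D.~Peters,
\emph{Existence of the Core in Approval-Based Committee Elections},
arXiv:2609.11912, 2026.
\bibitem{pierczynski2022}
G.~Pierczy\'nski and P.~Skowron,
\emph{Core-Stable Committees under Restricted Domains},
WINE 2022, LNCS 13778, 311--329, 2022; arXiv:2108.01987.
\bibitem{avramidis2026}
D.~Avramidis, M.~de~Berg, and U.~Schmidt-Kraepelin,
\emph{Best-of-Both-Worlds Proportionality in Structured Committee Elections},
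arXiv:2610.28151, 2026.
\end{thebibliography}
\end{document}
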